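# Matrix Multiplication Lower Bounds for Adaptive Frontier Exploration on Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive frontier exploration asks in which order to reveal the correlated labels of a graph when only neighbors of revealed nodes may be chosen. For forests with $n$ nodes and $q$ labels, Choo et al. showed that a Gittins index policy is optimal, and stated that its indices can be computed in $O(n^2q^2)$ time. We show that the dependence on $q$ is governed by the matrix multiplication exponent $\omega$.

Let the input be the parent–child probability tables of a forest of depth at most $d$, where $d$ exceeds an absolute constant. We prove that every deterministic exact algebraic algorithm needs $\Omega(nq^{\omega}\min\{d^{1-2/\omega},q\}^{1-\varepsilon})$ operations merely to find an optimal first action. Conversely, $\widetilde O(nq^{\omega+\varepsilon}\min\{d,q\})$ operations suffice to compute all indices. Up to $q^\varepsilon$ and logarithmic factors, the complexity in this model is thus $nq^{\omega}$ at constant depth and, if $\omega>2$, it is $nq^{\omega+1}$ at depth $q^{\omega/(\omega-2)}$ or more. In particular, the stated bound is attainable up to a factor $q^\varepsilon$ if and only if $\omega=2$. For inverse-polynomial precision, we show that $nq^3\min\{d,q\}$ is essentially optimal for combinatorial algorithms, assuming the combinatorial 5-clique hypothesis and polynomially related $n,d,q$.

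## 1 Introduction

Choo, Pan, Wang, Tambe, van Heerden and Johnson [CPW+25] introduced *Adaptive Frontier Exploration on Graphs* (AFEG) to model disease testing along a contact network. A test reveals a person's label, changes the beliefs about that person's contacts, and makes those contacts available for testing. Their guarantees concern forests, and we ask how much computation an optimal decision requires in that case.

**Definition 1 (AFEG on forests).** An instance consists of a rooted forest with $n$ nodes, a set of $q\ge2$ labels, rewards $r(X,v)\in[0,1]$, a discount factor $\beta\in(0,1)$, and a stochastic $q\times q$ table $P_X$ for each node $X$. Labels are drawn from the roots downward: if the parent of $X$ has label $b$, then $X$ receives label $v$ with probability $P_X(b,v)$. For a root, all rows of $P_X$ are equal.

The *frontier* contains the unselected nodes that are roots or have a selected parent. In step $t=1,\dots,n$, a policy selects a frontier node $X$, sees its label $v$, and earns $\beta^{t-1}r(X,v)$. The objective is the expected total.

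An optimal policy always selects a frontier node of largest Gittins index [KO03, CPW+25]. Theorem 6 of [CPW+25] states that all indices can be computed in $O(n^2q^2)$ time. Since the input has $\Theta(nq^2)$ entries, one might hope to bring this down to about $nq^2$. We show that even $\widetilde O(nq^3)$ arithmetic operations would imply $\omega=2$.

### 1.1 Motivating question: the cost of rich labels

The experiments of [CPW+25] use two labels. Larger label sets arise when a test also returns a measurement or an interview record that is informative about contacts.

In this regime, the published analysis needs a correction. The inductive case in the proof of its Theorem 6 forms $q$ functions at each node, each a linear combination of $q$ piecewise linear functions. This takes $q^2$ operations on functions, but it is charged as $O(q)$ operations per child. With the count corrected, the proof gives $O(n^2q^3)$. The optimality theorem and the bound for binary labels are unaffected. Our results show that no algebraic algorithm can recover the whole missing factor unless $\omega=2$.

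### 1.2 Our contributions

**Contribution 1: An unconditional algebraic lower bound.** In Section 3, we prove that a deterministic exact algebraic algorithm needs
$$\Omega\big(nq^{\omega}\min\{d^{1-2/\omega},q\}^{1-\varepsilon}\big)$$
multiplications and divisions to find an optimal first action, once the depth bound $d$ exceeds a constant (Theorem 9). This holds for every discount factor, with rewards in $\{0,1\}$ and only two available first actions. It applies whether or not the algorithm uses indices. To reach the exponent $\omega+1$ when $\omega>2$, we make the hard instance execute a nearly optimal matrix multiplication algorithm.

**Contribution 2: Algorithms that match it on shallow and deep forests.** In Section 4.1, we compute all indices with $\widetilde O(nq^{\omega+\varepsilon}\min\{d,q\})$ operations. This matches the lower bound at constant depth and, if $\omega>2$, at depth $d\ge q^{\omega/(\omega-2)}$. So the best exponent of $q$ is $\omega$ for algorithms that are quadratic in $n$. If $\omega>2$, it is exactly $\omega+1$ for algorithms that are almost linear in $n$ (Corollary 11).

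**Contribution 3: Hardness at finite precision.** In Section 4.2, we reduce 5-clique detection to instances with logarithmic-length numbers, a discount factor near $1$, and an inverse-polynomial gap between the two competing indices. Under the combinatorial 5-clique hypothesis, this shows that $nq^3\min\{d,q\}$ is essentially optimal for combinatorial algorithms whenever $n$ and $d$ are fixed powers of $q$.

## 2 Preliminaries and related work

**Notation.** We write $[k]=\{1,\dots,k\}$ and $M=1/(1-\beta)$. The depth of a forest is the largest number of nodes on a root-to-leaf path. The notation $\widetilde O$ hides powers of $\log(nq)$. The vectors $\mathbf e_a$ form the standard basis, and $\mathbf 1$ is the all-ones vector. In all our hard instances, label $0$ has reward $0$ and every other label has reward $1$.

**Gittins indices and branching bandits.** Let $\rho_{X,b}=\sum_vP_X(b,v)r(X,v)$, and let $\mathrm{Ch}(X)$ be the set of children of $X$. For $m\in[0,M]$, the recursion of [KO03, CPW+25] reads
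$$f_{X,b}(m)=\rho_{X,b}+\beta\sum_vP_X(b,v)\Big(M-\int_m^M\prod_{Y\in \mathrm{Ch}(X)}\phi'_{Y,v}\Big),\qquad \phi_{X,b}(m)=\max\{m,f_{X,b}(m)\}.\tag{1}$$
By induction, $f_{X,b}$ is piecewise linear with slopes in $[0,\beta]$, and it maps $[0,M]$ into itself. Its unique fixed point is the index $g(X,b)$.

The next lemma is due to Whittle [Whi80] and to Keller and Oldale [KO03]. Appendix A.1 recalls the short proof.

**Lemma 2.** *Allow a policy to retire at any step for a discounted lump sum $m\in[0,M]$, and make it retire when the frontier is empty. View a frontier $\mathbf F$ as a set of pairs (node, parent label). Its optimal value is $M-\int_m^M\prod_{x\in\mathbf F}\phi_x'$. Hence $f_{X,b}(m)$ is the optimal value of the subtree of $X$ when $X$ must be selected first. In AFEG, an action is optimal if and only if it has the largest index in the frontier.*

**Computing indices.** Polynomial algorithms are known for branching bandits [BN96] and for Pandora's box on forests [BFLL20, YZMX25]. Gast, Gaujal and Khun [GGK23] use fast matrix multiplication to compute the indices of an ordinary Markov arm in subcubic time. The follow-up work [KCK+26] uses the quadratic algorithm of [CPW+25] as a subroutine. For general Markov decision processes, Chen and Wang [CW17] prove lower bounds of the order of the input size. We know of no published lower bound that relates AFEG to matrix multiplication.

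**Algebraic complexity.** An *algebraic algorithm* is a deterministic computation tree over $\mathbb R$ with the operations $+,-,\times,\div$, sign tests and arbitrary constants. Our lower bound counts only *nonscalar* operations, so affine operations and tests are free. The input consists of the tables in Definition 1. Once the roots are fixed, these are the only probabilities that the algorithm of [CPW+25] requests from its oracle.

A tensor has *border rank* at most $L$ if it is a limit of complex tensors of rank at most $L$. We use three standard facts; see [BCS97].

- **(F1)** The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$. For each $\delta>0$, there is a $u\ge2$ such that the real tensor rank $J$ of $u\times u$ matrix multiplication satisfies $u^\omega\le J\le u^{\omega+\delta}$.
- **(F2)** If a straight-line program computes a rational function with $L$ nonscalar operations, then $3L$ suffice for all its first partial derivatives [BS83].
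- **(F3)** For $N\ge2$, the direct sum of $k$ copies of the $N\times N$ matrix multiplication tensor has border rank at least $kN^\omega$ [Sch81].

A recent preprint gives $\omega\le9/4$ [Ope26]. Lower bounds for decision problems in terms of $\omega$ go back to [Lic90, BKL91].

**Fine-grained complexity.** The *combinatorial 5-clique hypothesis* says that no combinatorial algorithm detects a 5-clique in an $N$-vertex graph in $O(N^{5-\varepsilon})$ time; see [ABV15]. Here "combinatorial" has its usual informal meaning, which excludes fast matrix multiplication. Backurs and Tzamos [BT17] used clique reductions for inference in hidden Markov models. Several related hypotheses about unrestricted algorithms were refuted in 2026, among them the hyperclique hypothesis [Fis26, ALP+26, CIMY26]. Only Corollary 13 below depends on a hardness hypothesis.

## 3 A lower bound for AFEG on forests

Section 3.1 shows how the index of one root can encode the traces of many matrix products. Section 3.2 chooses these products so that their traces add up to large matrix multiplications. Section 3.3 passes from computing the index to comparing it with a number. Full proofs are in Appendix A.2.

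Throughout, $s\ge2$ is an integer and
$$\gamma=\frac{1-\beta}{2s+6}.$$

### 3.1 Reduction from matrix products to trees

We start from any Markov forest, which we call the *core*, and hang a path of two nodes from each of its nodes.

**Lemma 3.** *Let $S_1,\dots,S_K$ be the nodes of a core. For each $i$, fix a partition of $[T]$ into at most $s+2$ intervals. Fix also signals $z_i(b,t)\in[-\gamma,\gamma]$ that are constant in $t$ on each of these intervals. One can add a common root and $2K$ further nodes, each using at most $s+3$ labels, so that the index of the root is*
$$g=g_0+\kappa\sum_{t=1}^Tc(t)\Big(1-\mathbb E\prod_{i=1}^K\big(1+z_i(S_i,t)\big)\Big).\tag{2}$$
*With $\nu=3K+1$, we have $0<g\le M(1-1/\nu)$, $\kappa\ge\beta^{2K+1}/(\nu T)$ and $c(t)\in[\beta^K,1]$. The numbers $g_0,\kappa,c(t)$ depend only on $\beta$, $s$ and the partitions. The added tables do not depend on the tables of the core.*

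The idea is that the optimal policy first reveals all inner nodes and then tests the leaves in order of their success probabilities. The value of this sorted sequence is a sum over thresholds $t$, and each threshold contributes a product over the core. We treat $t$ as the clock of a computation.

**Definition 4 (Programs).** A *program on $[T]$* is a sequence $Q_1(t),\dots,Q_K(t)$ of matrices of compatible sizes. Each has one of two types.

- A *move* is independent of $t$, is nonnegative, and has row sums at most $1$.
- A *filter* is diagonal. It comes with a partition of $[T]$ into at most $s+2$ intervals, on each of which it is constant. Each diagonal position is either *free*, with entry always $1$, or a *gate*, with entry always in $[-\gamma,\gamma]$.

The *value* of the program is $Q(t)=Q_1(t)\cdots Q_K(t)$. Its *length* is $K$, and its *width* is the largest dimension of a factor.

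Concatenating programs multiplies their values. Averages are obtained by keeping an input register and an accumulator, in the spirit of [BC92].

**Lemma 5.** *Suppose $h$ programs have $s\times s$ values, total length $K$ and width at most $w$. Then the average of their values has a program of length $K+2h+2$ and width at most $w+2s$.*

**Proposition 6.** *Let $Q^{(1)},\dots,Q^{(\Lambda)}$ be programs on $[R]$ with $s\times s$ values, length at most $K$ and width at most $w$. Let $\eta:[R]\times[s]\to[0,1]$ and $\lambda=\gamma^3/(sR^2)$. There is a tree as in Lemma 3, with $T=Rs$, that has $O(\Lambda(K+R))$ nodes, depth $O(K+R)$, $O(w)$ labels, and root index*
$$g=g_0+\kappa\sum_{j\in[R],\,a\in[s]}c(j,a)\Big(1-\prod_{\ell=1}^{\Lambda}\big(1-\lambda\,\eta(j,a)\,Q^{(\ell)}(j)_{aa}\big)\Big).\tag{3}$$
*The numbers $g_0,\kappa,c(j,a)$ depend only on $\beta,s,R$ and on the lengths and partitions of the programs. The entries of the tables are affine functions of the entries of the moves.*

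### 3.2 Running fast matrix multiplication inside a tree

A filter costs only three nodes, yet it can change about $s$ times. We want each change to be worth one product of $s\times s$ matrices. A schoolbook block multiplication would waste this capacity, because its block products are redundant. We therefore use the block products of a nearly optimal algorithm. Evaluating its linear combinations one digit at a time, as in Yates's method [Yat37], requires only a constant number of coefficient changes per product on average.

**Lemma 7.** *Fix a real bilinear algorithm for $u\times u$ matrices with $J>u^2$ products. Let $e\ge0$, $p=u^e$, $R=J^e$ and $1\le k\le\min\{s,R/p^2\}$. For any $k$ triples $(A^l,B^l,C^l)$ of $ps\times ps$ matrices with entries in $[0,1]$, there is a program $Q$ on $[R]$ with $s\times s$ values, length $O(R)$ and width $O((e+1)s)$ such that*
$$\sum_{j\in[R]}\operatorname{tr}Q(j)=\theta\sum_{l=1}^k\operatorname{tr}(A^lB^lC^l).$$
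*Here $\theta>0$ does not depend on the triples. Only the moves depend on the triples, and they do so affinely. Every entry of $Q(j)$ is a cubic form in the entries of the triples. The implied constants depend only on the fixed algorithm, and they are absolute when $e=0$.*

### 3.3 From indices to decisions

An isolated node with success probability $x$ has index $Mx$. If we place it beside a tree with root index $g$, then choosing the first action means comparing $x$ with $g/M$. The next lemma bounds the cost of such a comparison. It follows the approach of Lickteig [Lic90] and uses Bürgisser's perturbation argument [Bür04].

**Lemma 8.** *Let $G$ be a real polynomial that maps the open unit cube into $(0,1)$. Suppose an algebraic algorithm halts after at most $L$ nonscalar operations on every input $(x,y)$ with coordinates in $(0,1)$. Suppose it gives one answer whenever $x>G(y)$ and another whenever $x<G(y)$. Then the tensor $\nabla^3G(0)$ of third partial derivatives has border rank at most $18L$.*

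Combining these statements with (F3) gives the main result.

**Theorem 9.** *There is an absolute constant $d_0$ with the following property. Let $\varepsilon\in(0,1)$, $\beta\in(0,1)$ and $n\ge d\ge d_0$, and let $q$ be sufficiently large in terms of $\varepsilon$. Consider an algebraic algorithm that finds an optimal first action on all forests with at most $n$ nodes, depth at most $d$, and $q$ labels. On some instance, it performs*
$$\Omega\big(nq^\omega\min\{d^{1-2/\omega},q\}^{1-\varepsilon}\big)$$
*nonscalar operations. The implied constant depends only on $\varepsilon$. The instance consists of one tree and one isolated node, and its rewards lie in $\{0,1\}$.*

By Lemma 2, the same bound holds for computing the indices.

## 4 Tightness

Full proofs for this section are in Appendices A.3 and A.4.

### 4.1 Matching algorithms

Let $\mathsf{MM}(q)\ge q^2$ be the cost of multiplying two $q\times q$ matrices.

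**Theorem 10.**

*(a) All indices can be computed exactly with $\widetilde O(n\,\mathsf{MM}(q)\min\{d,q\})$ arithmetic operations and comparisons.*

*(b) Suppose all input numbers, including $\beta$, are rationals with $O(\log(nq))$ bits. For any constant $C$, a word RAM can compute all indices to additive error $(nq)^{-C}$ in $\widetilde O(nq^3\min\{d,q\})$ time, using only schoolbook matrix multiplication.*

For $d\le q$, this is the algorithm of [CPW+25] with its linear combinations batched into matrix products. For $d>q$, we avoid writing down the functions in (1) at most nodes. We use heavy paths [ST83] and the logarithmic method [BS80].

**Corollary 11.** *For every real $\tau\ge2$, the following are equivalent for algebraic algorithms, whether the task is to compute all indices or to find an optimal first action.*

1. *$\omega\le\tau$.*
2. *For every $\varepsilon>0$, $O(n^2q^{\tau+\varepsilon})$ operations suffice.*
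3. *For every $\varepsilon>0$, $O(n^{1+\varepsilon}q^{\tau+1+\varepsilon})$ operations suffice.*

### 4.2 Finite precision

**Theorem 12.** *Suppose we are given $\Lambda$ five-partite graphs with part sizes $s,s,s,h,h$, where $h\le s$. In $\widetilde O(\Lambda hs^2)$ time and without matrix multiplication, a word RAM can construct an instance with the following properties.*

- *It consists of one tree and one isolated node, with $n=O(\Lambda h)$, $d=O(h)$, $q=O(s)$ and $\beta=1-1/(n-1)$.*
- *All its numbers have $O(\log(nq))$ bits, and the two root indices differ by at least $(nq)^{-O(1)}$.*
- *The root of the tree is the optimal first action if and only if one of the graphs contains a 5-clique.*

The case $\Lambda=h=1$ is already informative. It shows that a word RAM algorithm with running time $\widetilde O(n^2q^2)$ would detect triangles in nearly quadratic time.

**Corollary 13.** *Fix $a\ge b>0$ and $\varepsilon>0$, and let $n=\lceil q^a\rceil$ and $d=\lceil q^b\rceil$. Under the combinatorial 5-clique hypothesis, no combinatorial algorithm finds an optimal first action in $O((nq^3\min\{d,q\})^{1-\varepsilon})$ time. This holds even for inputs with $O(\log q)$-bit numbers and an inverse-polynomial gap between the root indices.*

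Theorem 10(b) solves these instances in $\widetilde O(nq^3\min\{d,q\})$ time.

## 5 Conclusion and discussion

In the algebraic model, improving the exponent of $q$ for AFEG on forests is the same problem as improving matrix multiplication. If $\omega>2$, making the running time almost linear in $n$ costs exactly one further power of $q$.

**Limitations.** First, the algebraic bounds do not match at intermediate depths. If $\omega=2$, they also leave a gap between $nq^2$ and $nq^{3+o(1)}$ on deep forests. Corollary 13 covers these depths, but only conditionally and only for combinatorial algorithms.

Second, Theorem 9 concerns deterministic exact computation, and Theorem 12 concerns inverse-polynomial gaps. Neither excludes fast policies that are within a constant factor of optimal.

Third, the hard instances use prescribed roots, many labels and node-specific tables. Our bounds do not cover an oracle that performs arbitrary inference at unit cost. For binary labels, Theorem 10 gives a nearly linear algorithm.

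## References

[ABV15] A. Abboud, A. Backurs, V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. FOCS, 2015.

[ALP+26] J. Alman, B. Li, N. Pant, K. Pratt, R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082.

[BC92] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 1992.

[BCS97] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[BFLL20] S. Boodaghians, F. Fusco, P. Lazos, S. Leonardi. Pandora's box problem with order constraints. arXiv:2002.06968.

[BKL91] P. Bürgisser, M. Karpinski, T. Lickteig. Some computational problems of linear algebra as hard as matrix multiplication. Comput. Complexity, 1991.

[BN96] D. Bertsimas, J. Niño-Mora. Conservation laws, extended polymatroids and multi-armed bandit problems. Math. Oper. Res., 1996.

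[BS80] J. L. Bentley, J. B. Saxe. Decomposable searching problems I. J. Algorithms, 1980.

[BS83] W. Baur, V. Strassen. The complexity of partial derivatives. Theoret. Comput. Sci., 1983.

[BT17] A. Backurs, C. Tzamos. Improving Viterbi is hard: better runtimes imply faster clique algorithms. ICML, 2017.

[Bür04] P. Bürgisser. The complexity of factors of multivariate polynomials. Found. Comput. Math., 2004.

[CIMY26] T. M. Chan, R. Itakura, Z. Ma, Y. Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813.

[CPW+25] D. Choo, Y. Pan, T. Wang, M. Tambe, A. van Heerden, C. Johnson. Adaptive frontier exploration on graphs with applications to network-based disease testing. arXiv:2505.21671.

[CW17] Y. Chen, M. Wang. Lower bound on the computational complexity of discounted Markov decision problems. arXiv:1705.07312.

[Fis26] N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880.

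[GGK23] N. Gast, B. Gaujal, K. Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. arXiv:2203.05207.

[KCK+26] A. Kangaslahti, D. Choo, L. Kong, M. Tambe, A. van Heerden, C. Johnson. Policy-embedded graph expansion: networked HIV testing with diffusion-driven network samples. arXiv:2601.16233.

[KO03] G. Keller, A. Oldale. Branching bandits: a sequential search process with correlated pay-offs. J. Econom. Theory, 2003.

[Lic90] T. Lickteig. On semialgebraic decision complexity. Technical report, ICSI Berkeley, 1990.

[Ope26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[Sch81] A. Schönhage. Partial and total matrix multiplication. SIAM J. Comput., 1981.

[ST83] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. J. Comput. System Sci., 1983.

[Str73] V. Strassen. Vermeidung von Divisionen. J. Reine Angew. Math., 1973.

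[Whi80] P. Whittle. Multi-armed bandits and the Gittins index. J. Roy. Statist. Soc. B, 1980.

[Yat37] F. Yates. *The Design and Analysis of Factorial Experiments*. Imperial Bureau of Soil Science, 1937.

[YZMX25] Y. Yang, R. Zhang, J. Morgenstern, H. Xu. Markovian Pandora's box. arXiv:2502.00228.

## A Deferred proof details

### A.1 The index characterization

**Proof of Lemma 2.** Let $W(m)$ be the claimed value. We use induction on the number of unselected nodes. For the empty frontier, $W(m)=m$.

Otherwise, fix $x\in\mathbf F$, and put $H=\prod_{y\in\mathbf F\setminus\{x\}}\phi_y'$ and $\Delta=\phi_x-f_x$. By the Markov property, the induction hypothesis and (1), selecting $x$ has value $f_x(M)-\int_m^Mf_x'H$. Since $\phi_x(M)=M$, this falls short of $W(m)$ by
$$\Delta(M)-\int_m^M\Delta'H=\Delta(m)+\int_m^M\Delta'\,(1-H).$$

The function $\Delta$ vanishes on $[0,g(x)]$ and has slope at least $1-\beta$ afterwards. The function $H$ equals $1$ above the largest of the other indices and is at most $\beta$ below it. So the shortfall is nonnegative, and it vanishes exactly when $g(x)$ is a largest index and $m\le g(x)$.

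Moreover, $W(m)\ge m$, with equality when $m$ is at least every index in $\mathbf F$. Hence $W(m)$ is the value of the best option. At $m=0$, some node always attains this value, so early retirement is never needed and we recover AFEG. ∎

The formula for the value was derived using the rewards only through the means $\rho_{X,b}$. It remains valid for arbitrary real means, provided that each $f_{X,b}$ has a fixed point in $[0,M]$.

### A.2 Lower bound proofs

**Proof of Lemma 3.**

*Construction.* Add a root $O$ whose label is always $0$, and make it the parent of the roots of the core. Give each $S_i$ a new child $Y_i$, and give $Y_i$ a child $Z_i$. Encode the values of $S_i$ and $Y_i$ by nonzero labels, so these nodes always pay $1$. Table rows for unused labels are fixed arbitrarily.

Fix $i$ and a value $b$ of $S_i$. Let $t_1<\dots<t_h=T$ be the right endpoints of the intervals of the $i$-th partition, and let $t_0=0$. For $t$ in the $l$-th interval, put $c_i(t)=\beta+2\gamma l$. Define
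$$x_0=\beta,\qquad x_l=c_i(t_l)\big(1+z_i(b,t_l)\big)\quad(1\le l\le h),\qquad x_{h+1}=1.$$
For $1\le l\le h$, we have $|x_l-\beta-2\gamma l|\le\gamma$. Also $h\le s+2$ and $\beta+2\gamma(s+3)=1$. So the sequence $(x_l)$ is nondecreasing, and we may set
$$\Pr[Y_i=t_l\mid S_i=b]=M(x_{l+1}-x_l)\qquad(0\le l\le h).$$
For $t$ in the $l$-th interval, $\Pr[Y_i\ge t\mid S_i=b]=M(1-x_l)$. Hence
$$\mathbb E\big[\beta^{\mathbb 1[Y_i\ge t]}\mid S_i=b\big]=x_l=c_i(t)\big(1+z_i(b,t)\big).\tag{4}$$
Finally, $Z_i$ has label $1$ with probability $p_i=1-1/\nu+Y_i/(\nu T)$, and label $0$ otherwise.

*The optimal policy.* Let $m\le M(1-1/\nu)$. Retiring is equivalent to receiving $m/M\le1-1/\nu$ in every remaining step. Given all $S_i$ and $Y_i$, the leaves are independent with means $p_i\in[1-1/\nu,1]$.

Therefore, after $O$, no policy does better than collecting these conditional means in decreasing order. That order takes the $2K$ inner nodes first, then the leaves by decreasing $Y_i$, and then retires. It is also a feasible policy. By Lemma 2, $f_O(m)=V+\beta^\nu m$, where
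$$V=\sum_{l=1}^{2K}\beta^l+\beta^{2K+1}\,\mathbb E\sum_{l=1}^K\beta^{l-1}p_{(l)},\qquad p_{(1)}\ge\dots\ge p_{(K)}.$$

Put $\Sigma=\sum_{l=0}^{\nu-1}\beta^l\le\nu$. Then $0<V\le\Sigma-1$, so $V/(1-\beta^\nu)=MV/\Sigma\le M(1-1/\nu)$. This number lies in the range of $m$ just considered, so it is the fixed point $g$.

*Evaluating the index.* Let $N_t=|\{i:Y_i\ge t\}|$, and sort the $Y_i$ in decreasing order. Then
$$\sum_{l=1}^K\beta^{l-1}Y_{(l)}=\sum_{t=1}^T\sum_{l=1}^{N_t}\beta^{l-1}=M\sum_{t=1}^T\big(1-\beta^{N_t}\big).$$
The $Y_i$ are independent given the core. With $c(t)=\prod_ic_i(t)$, equation (4) therefore gives $\mathbb E\beta^{N_t}=c(t)\,\mathbb E\prod_i(1+z_i(S_i,t))$. This proves (2), with
$$\kappa=\frac{M\beta^{2K+1}}{\nu T(1-\beta^\nu)},\qquad g_0=\frac{\sum_{l=1}^{2K}\beta^l+(1-\frac1\nu)\sum_{l=2K+1}^{3K}\beta^l}{1-\beta^\nu}+\kappa\sum_{t=1}^T(1-c(t)).\tag{5}$$
The bounds on $\kappa$ and $c(t)$ follow from these formulas. ∎

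**Proof of Lemma 5.** Let the values be $Q^{(1)},\dots,Q^{(h)}$, and put $\theta_i=1/(h-i+1)$. With $s\times s$ blocks,
$$\begin{pmatrix}(1-\theta_i)I&\theta_iI&0\\0&0&I\end{pmatrix}\operatorname{diag}(I,Q^{(i)},I)\begin{pmatrix}I&0\\0&I\\0&I\end{pmatrix}=\begin{pmatrix}(1-\theta_i)I&\theta_iQ^{(i)}\\0&I\end{pmatrix}.$$
The two outer factors are moves. The middle factor is obtained by padding every factor of the $i$-th program with two identity blocks, which preserves moves and filters.

Multiply these matrices for $i=1,\dots,h$. The upper right block of the product is
$$\sum_i\theta_i\prod_{i'<i}(1-\theta_{i'})\,Q^{(i)}=\frac1h\sum_iQ^{(i)}.$$
Two further moves extract this block. ∎

**Proof of Proposition 6.**

*Selecting a diagonal entry.* Identify $[T]$ with the pairs $t=(j,a)$ in lexicographic order. A program on $[R]$ is then also a program on $[T]$.

For each $j'\in[R]$, the matrix $\gamma\,\eta(t)\,\mathbb 1[j=j']\,\mathbf e_a\mathbf e_a^\top$ is a filter in which every position is a gate. Its partition consists of the $s$ singletons with $j=j'$, the earlier times, and the later times. By Lemma 5, the average $E_\eta(t)=(\gamma/R)\,\eta(t)\,\mathbf e_a\mathbf e_a^\top$ has a program of length $O(R)$ and width $3s$. Let $E_1$ be the case $\eta\equiv1$. Then
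$$\widehat Q^{(\ell)}(t)=\big(\tfrac1s\mathbf 1^\top\big)\,E_\eta(t)\,Q^{(\ell)}(j)\,E_1(t)\,\mathbf 1=\frac{\gamma^2}{sR^2}\,\eta(t)\,Q^{(\ell)}(j)_{aa}$$
is the value of a $1\times1$ program of length $O(K+R)$ whose last factor is a move.

*Turning a program into a path.* Let $Q_1,\dots,Q_H$ be the factors of one such program $\widehat Q$. We define a Markov chain $S_i=(U_i,\sigma_i,\pi_i)$ for $i\in[H]$, starting from $U_0=1$.

- At a move, $U_i$ is drawn from row $U_{i-1}$ of $Q_i$. The missing mass goes to an absorbing state $\dagger$. We set $\sigma_i=0$.
- At a filter, $U_i=U_{i-1}$. If $U_i$ is a gate, then $\sigma_i$ is a fresh uniform sign. Otherwise $\sigma_i=0$.
- The sign $\pi_i$ is the product of the nonzero numbers among $\sigma_1,\dots,\sigma_i$.

This chain uses $O(w)$ labels, and its tables are affine in the moves. For $i<H$, let $z_i=\sigma_iQ_i(t)_{U_iU_i}$ at a gate and $z_i=0$ elsewhere. Let $z_H=-\gamma\pi_H\mathbb 1[U_H\ne\dagger]$. Filters keep their partitions, and moves get the partition with one interval.

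Condition on the walk $U$, and let $\Gamma$ be the set of steps at which it meets a gate. The signs $\sigma_i$ for $i\in\Gamma$ are independent and uniform. Hence
$$\mathbb E\Big[\prod_{i<H}(1+z_i)\Bigm| U\Big]=1,\qquad \mathbb E\Big[\pi_H\prod_{i<H}(1+z_i)\Bigm| U\Big]=\prod_{i\in\Gamma}Q_i(t)_{U_iU_i}.$$
Summing the last product over the walks that avoid $\dagger$, weighted by their probabilities, gives the matrix product $\widehat Q(t)$. So
$$\mathbb E\prod_{i\le H}(1+z_i)=1-\gamma\widehat Q(t).$$

Take as the core $\Lambda$ independent paths, one for each $\widehat Q^{(\ell)}$. Then (2) becomes (3). None of the partitions depends on $\eta$ or on the entries of the programs. ∎

**Proof of Lemma 7.**

*The block identity.* Write the fixed algorithm as an identity for $u\times u$ matrices:
$$\operatorname{tr}(ABC)=\sum_{j=1}^J\Big(\sum_i\alpha_{ji}A_i\Big)\Big(\sum_i\alpha'_{ji}B_i\Big)\Big(\sum_i\alpha''_{ji}C_i\Big),$$
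where $i$ ranges over $[u]^2$. Equivalently, $\sum_j\alpha_{ji}\alpha'_{ji'}\alpha''_{ji''}$ is $1$ if $(i,i',i'')$ has the form $((x,y),(y,z),(z,x))$, and is $0$ otherwise.

Now let $A,B,C$ have side $ps$, and cut them into $s\times s$ blocks. Index a block by $\mathbf i=(i_1,\dots,i_e)$, where $i_l$ pairs the $l$-th base-$u$ digits of its block row and block column. For $\mathbf j\in[J]^e$, put
$$\widehat A(\mathbf j)=\sum_{\mathbf i}\Big(\prod_{l=1}^e\alpha_{j_li_l}\Big)A_{\mathbf i}.$$
Define $\widehat B$ and $\widehat C$ in the same way from $\alpha'$ and $\alpha''$. Applying the coefficient identity to each digit gives
$$\sum_{\mathbf j}\operatorname{tr}\big(\widehat A(\mathbf j)\widehat B(\mathbf j)\widehat C(\mathbf j)\big)=\operatorname{tr}(ABC).\tag{6}$$

*Programs for the coefficients.* Identify $[R]$ with $[J]^e$ in lexicographic order. The digit $j_l$ is constant on each of $J^l$ consecutive intervals. Group these intervals into $\lceil J^l/s\rceil$ windows of at most $s$ consecutive intervals.

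Fix $i$, and let $\bar\alpha$ be the largest absolute value of a coefficient. For each window, the matrix that equals $(\gamma/\bar\alpha)\,\alpha_{j_li}I$ inside the window and $0$ outside it is a filter. Averaging over the windows gives a program for a positive multiple of $\alpha_{j_li}I$. It has length $O(1+J^l/s)$ and width $3s$, and the multiple does not depend on $i$ or $\mathbf j$.

*A program for $\widehat A$.* Define $A^{[0]}_{\mathbf i}=A_{\mathbf i}$ and
$$A^{[l]}_{i_{l+1},\dots,i_e}(\mathbf j)=\sum_{i_l}\alpha_{j_li_l}\,A^{[l-1]}_{i_l,\dots,i_e}(\mathbf j),$$
so that $A^{[e]}=\widehat A$. At level $0$, use the move $A_{\mathbf i}/s$. At level $l$, concatenate each coefficient program with the corresponding program of level $l-1$, and apply Lemma 5. By induction, every program of level $l$ computes its matrix $A^{[l]}$ times one common positive factor.

Each level adds $O(s)$ to the width. Level $l$ has $u^{2(e-l+1)}$ summands in total. Since $J>u^2$, the program for $\widehat A$ has length
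$$O\Big(p^2+\sum_{l=1}^eu^{2(e-l+1)}\big(1+J^l/s\big)\Big)=O(p^2+R/s).$$

Concatenate the programs for $\widehat A,\widehat B,\widehat C$, and average over the $k$ triples. The length is $O(kp^2+kR/s)=O(R)$, and (6) gives the trace identity. The triples enter only through the moves of level $0$. Each entry of the value is trilinear in the $A$-, $B$- and $C$-entries. ∎

**Proof of Lemma 8.**

*Step 1: third derivatives of a computed function.* Suppose a straight-line program computes a rational function $F$ with $L'$ nonscalar operations. We claim that $\nabla^3F$ has border rank at most $6L'$ wherever $F$ is regular.

By (F2), the gradient of $F$ has a program with $3L'$ nonscalar operations. Following [Str73], expand its intermediate results around a point where no divisor vanishes. Let subscripts denote homogeneous parts. A product $c=ab$ satisfies $c_2=a_0b_2+a_2b_0+a_1b_1$. A quotient $c=a/b$ satisfies $b_0c_2=a_2-c_0b_2-c_1b_1$.

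So all quadratic parts lie in the span of $3L'$ products of two linear forms. The Hessians of all the $\partial_iF$ therefore lie in the span of $6L'$ matrices of rank one. Thus $\nabla^3F$ has rank at most $6L'$ at this point. Such points are dense, and the claim follows by continuity.

*Step 2: a test that vanishes on the boundary.* Every reachable test of the algorithm examines the sign of a rational function of $(x,y)$, and there are at most countably many tests. Write each nonzero test function as $(x-G(y))^aH_1/H_2$, where $a\in\mathbb Z$ and the polynomials $H_1,H_2$ are not divisible by $x-G(y)$. For almost every $y_0$ in the cube, none of these polynomials vanishes at $(\xi_0,y_0)$, where $\xi_0=G(y_0)$. Fix such a $y_0$.

Run the algorithm on $(\xi_0,y_0)$. Some test on this path has a function $F\not\equiv0$ that vanishes at this point. Otherwise a whole neighborhood would follow the same path, and inputs on both sides of $x=G(y)$ would receive the same answer.

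After a change of sign if necessary, $F=(x-G(y))^aH$ with $a\ge1$ and $H(\xi_0,y_0)>0$. The path computes $F$ with at most $L$ nonscalar operations, and none of its divisors vanishes near $(\xi_0,y_0)$.

*Step 3: recovering $G$.* The function $\Psi=(x-G(y))H^{1/a}$ is analytic near $(\xi_0,y_0)$. It satisfies $\Psi^a=F$ and $\partial_x\Psi\ne0$ there. The implicit function theorem gives a function $G_\xi(y)$, jointly analytic in $(\xi,y)$ near $(\xi_0,y_0)$, with
$$\Psi(G_\xi(y),y)=\Psi(\xi,y_0),\qquad G_\xi(y_0)=\xi,\qquad G_{\xi_0}=G.$$

Fix $\xi\ne\xi_0$ close to $\xi_0$. Then $\Psi(\xi,y_0)\ne0$, so $D=\partial_xF(\xi,y_0)\ne0$. Define
$$x_0(y)=\xi,\qquad x_{i+1}(y)=x_i(y)-\frac{F(x_i(y),y)-F(\xi,y_0)}{D}.$$
We have $x_i(y_0)=\xi$ and $F(G_\xi(y),y)=F(\xi,y_0)$. The mean value theorem therefore gives
$$x_{i+1}-G_\xi=(x_i-G_\xi)\cdot O(\|y-y_0\|).$$
Since $x_0-G_\xi=O(\|y-y_0\|)$, it follows that $x_3-G_\xi=O(\|y-y_0\|^4)$. Hence $\nabla^3x_3(y_0)=\nabla^3G_\xi(y_0)$.

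The rational function $x_3$ takes at most $3L$ nonscalar operations. By Step 1, $\nabla^3G_\xi(y_0)$ has border rank at most $18L$. This is a closed condition, so we may let $\xi\to\xi_0$ and then let $y_0\to0$. ∎

**Proof of Theorem 9.**

*The instance.* Take $\Lambda$ programs from Lemma 7 on disjoint sets of variables. Let $y$ collect the entries of all $\Lambda k$ triples. Apply Proposition 6 with $\eta(j,a)=c_{\min}/c(j,a)$, where $c_{\min}$ is the smallest value of $c$. This choice is legitimate because $c$ does not depend on $\eta$. Add an isolated node that pays $1$ with probability $x$.

For some constant $C$, the instance has at most $C\Lambda R$ nodes, depth at most $CR$, and at most $C(e+1)s$ labels. The constant depends only on the fixed bilinear algorithm. It is absolute when $e=0$, and we take that value as $d_0$.

All table entries are affine in $(x,y)$. So an algorithm that uses at most $L$ nonscalar operations on these instances is also such an algorithm on the input $(x,y)$. By Lemma 2, it compares $x$ with $G(y)=g/M$. By (3), $G$ is a polynomial, and by Lemma 3 its values on the cube lie in $(0,1)$.

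Every $Q^{(\ell)}(j)_{aa}$ is a cubic form. The cubic part of $G$ is therefore
$$\frac{\kappa\lambda c_{\min}}M\sum_{\ell,j}\operatorname{tr}Q^{(\ell)}(j)=\frac{\kappa\lambda c_{\min}\theta}M\sum_{\ell=1}^\Lambda\sum_{l=1}^k\operatorname{tr}(A^{\ell,l}B^{\ell,l}C^{\ell,l}).$$
Restrict the three modes of $\nabla^3G(0)$ to the $A$-, $B$- and $C$-variables, respectively. The result is a positive multiple of the direct sum of $\Lambda k$ matrix multiplication tensors of side $ps$. Lemma 8 and (F3) give
$$18L\ge\Lambda k(ps)^\omega.$$

*The parameters.* Whenever $CR\le d$, choose
$$\Lambda=\Big\lfloor \frac n{CR}\Big\rfloor,\qquad s=\Big\lfloor \frac q{C(e+1)}\Big\rfloor,\qquad k=\min\big\{s,\lfloor R/p^2\rfloor\big\}.$$
Provided $s\ge2$, we obtain
$$L=\Omega\big(n\,k\,s^\omega\,p^\omega/R\big).\tag{7}$$

Let $\mu=\min\{d^{1-2/\omega},q\}$. Taking $e=0$ gives $L=\Omega(nq^\omega)$. This proves the theorem if $\omega=2$, or if $\mu$ is below a constant depending on $\varepsilon$.

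Otherwise, choose $u$ and $J$ by (F1) with $\delta=\varepsilon(\omega-2)/2$. Then $J\ge u^\omega>u^2$. Let $e$ be the largest integer with $CJ^e\le\mu^{\omega/(\omega-2)}$. The right side is at most $d$, so $CR\le d$. We also have $e=O(\log\mu)$, $R=\Theta(\mu^{\omega/(\omega-2)})$ and $p\le R^{1/\omega}\le\mu^{1/(\omega-2)}$. Consequently,
$$R/p^2\ge R^{1-2/\omega}=\Omega(\mu),\qquad R/p^\omega\le p^\delta\le\mu^{\varepsilon/2}.$$

Since $\mu\le q$, we get $s=\Omega(q/\log\mu)$ and $k=\Omega(\mu/\log\mu)$. In particular, $s\ge2$ for large $q$. Now (7) yields
$$L=\Omega\big(nq^\omega\mu^{1-\varepsilon/2}/\log^{\omega+1}\mu\big)=\Omega\big(nq^\omega\mu^{1-\varepsilon}\big).\qquad∎$$

### A.3 Algorithm proofs

**Proof of Theorem 10(a).** Let $F_X(m)$ and $D_X(m)$ be the vectors of right derivatives of $(f_{X,b})_b$ and $(\phi_{X,b})_b$ on $[0,M)$. Write $\odot$ for the entrywise product. Then (1) becomes
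$$F_X=\beta P_X\bigodot_{Y\in \mathrm{Ch}(X)}D_Y,\qquad D_{X,b}(m)=\begin{cases}F_{X,b}(m)&\text{if }m<g(X,b),\\1&\text{otherwise,}\end{cases}\tag{8}$$
and $f_{X,b}(m)=\rho_{X,b}+\beta M-\int_m^MF_{X,b}$.

Let $n_X$ be the size of the subtree of $X$. The step functions $F_X$ and $D_X$ jump only at indices of that subtree, so they have $O(qn_X)$ pieces. We *list* a step function by storing its sorted jumps and its value on each piece.

*The bound with $d$.* List every $D_X$, from the leaves upward. Merging the lists of the children of $X$ in a balanced order gives their entrywise product in $\widetilde O(q^2n_X)$ operations. Applying $P_X$ to its $O(qn_X)$ values takes $O(n_X)$ matrix products. One scan of each coordinate then finds its index. Since $\sum_Xn_X\le nd$, the total is $\widetilde O(nd\,\mathsf{MM}(q))$.

*The bound with $q$.* Join each nonleaf node to a child with the largest subtree. This splits the forest into heavy paths, which we process from the bottom up. We list $D_X$ only when $X$ is the top of a path.

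Let $X_1,\dots,X_k$ be a path, where $X_1$ is its leaf. Let $L_i$ be the entrywise product of $D_Y$ over the children $Y$ of $X_i$ that lie off the path. These $D_Y$ are already listed, so balanced merging lists all the $L_i$ in $\widetilde O(q^2n_{X_k})$ operations. Define step functions with $(q+1)\times(q+1)$ values as follows.

- $A_{2i-1}=\operatorname{diag}\big(\beta P_{X_i}\operatorname{diag}(L_i),\,1\big)$.
- Row $b$ of $A_{2i}(m)$ is $\mathbf e_b^\top$ if $b\le q$ and $m<g(X_i,b)$. Otherwise it is $\mathbf e_{q+1}^\top$.

By (8), $A_{2i-1}\cdots A_1\mathbf 1=(F_{X_i},1)$ and $A_{2i}\cdots A_1\mathbf 1=(D_{X_i},1)$. Together, these matrices have $O(qn_{X_k})$ pieces.

We append $A_1,A_2,\dots$ one at a time and keep their product in the form $B_\ell\cdots B_1$. Each *block* $B_l$ is a listed product of consecutive factors. A new factor starts as its own block. While the last two blocks contain equally many factors, we merge them, using one matrix product per piece. So $\ell=O(\log n)$, and each factor belongs to $O(\log n)$ blocks over time.

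Let $I_l(m)=\int_m^MB_l\cdots B_1\mathbf 1$, with $I_0(m)=(M-m)\mathbf 1$. If $B_l$ has value $B$ on a piece $[m_0,m_1)$, then
$$I_l(m)=I_l(m_1)+B\big(I_{l-1}(m)-I_{l-1}(m_1)\big)\qquad(m_0\le m\le m_1).\tag{9}$$
We store $I_l(m_1)$ and $I_{l-1}(m_1)$ with that piece. Then (9) evaluates any $I_l(m)$ in $\widetilde O(q^2)$ operations. When a block $B_l$ is created, we fill in its stored vectors from right to left, using one evaluation of $I_{l-1}$ per piece. They stay valid, because the earlier blocks do not change while $B_l$ exists.

Just after appending $A_{2i-1}$, we can therefore evaluate $f_{X_i,b}$ at any point in $\widetilde O(q^2)$ operations. Keep $0$, $M$ and all indices found so far in a balanced search tree. The function $f_{X_i,b}(m)-m$ is strictly decreasing, and it is affine between consecutive stored points. So $O(\log(nq))$ evaluations and one linear equation give $g(X_i,b)$. After doing this for all $b$, we append $A_{2i}$. At the top of the path, we list $D_{X_k}$ by evaluating $B_\ell\cdots B_1\mathbf 1$ on each piece.

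The path costs $\widetilde O(qn_{X_k}\mathsf{MM}(q))$ operations. Moving from the top of a path to its parent at least doubles the subtree size, so each node lies in the subtrees of $O(\log n)$ tops. The total is $\widetilde O(nq\,\mathsf{MM}(q))$. ∎

**Proof of Theorem 10(b).** The assumption on $\beta$ gives $M\le(nq)^{O(1)}$. Let $\delta$ be a negative power of two, chosen below. Run either algorithm with the following changes.

- Round down to a multiple of $\delta$ every entry of $\beta P_X$, every term of $\rho_{X,b}$, and every entry of a listed product.
- Evaluate the integrals of the rounded step functions exactly, in units of $M$.
- In place of $g(X,b)$, use the largest point $\widetilde g(X,b)\in\delta M\mathbb Z\cap[0,M]$ at which the computed value of $f_{X,b}(m)$ is at least $m$. Find it by bisection.

An integrand is a product of $O(\log n)$ rounded factors. So all numbers have a number of bits that is polynomial in $\log(nq/\delta)$.

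Let $\widetilde F_X$ be defined by (8) in exact arithmetic, with the thresholds $\widetilde g$ in place of $g$. All vectors in (8) have entries in $[0,1]$. All the matrices are nonnegative with row sums at most $1$. Rounding down preserves both properties. Therefore errors at most add under each product, in the maximum norm and its induced matrix norm.

For fixed $m$, the computed $F_X(m)$ is an expression in which each table of the subtree occurs once. It contains $O(n)$ roundings, each of norm $O(q\delta)$. Hence it is within $O(nq\delta)$ of $\widetilde F_X(m)$.

The computed function $f_{X,b}(m)-m$ has slopes in $[-1,\beta-1]$. It is nonnegative at $0$ and nonpositive at $M$. So its value at $\widetilde g(X,b)$ lies in $[0,\delta M]$. It follows that
$$\widetilde\rho_{X,b}:=\widetilde g(X,b)-\beta M+\int_{\widetilde g(X,b)}^M\widetilde F_{X,b}$$
is within $O(nqM\delta)$ of $\rho_{X,b}$. By induction from the leaves, the numbers $\widetilde g$ are the exact indices for the mean rewards $\widetilde\rho$.

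By Lemma 2 and the remark after its proof, $f_{X,b}(m)$ is an optimal discounted value under both sets of means. Changing every mean by at most $\xi$ changes this value by at most $M\xi$, and hence changes its fixed point by at most $M^2\xi$. So $|\widetilde g-g|=O(nqM^3\delta)$, and a choice $\delta=(nq)^{-O(1)}$ suffices. ∎

**Proof of Corollary 11.** Suppose $\omega\le\tau$. Theorem 10(a) gives statement 3 directly. It also gives statement 2, because $\min\{n,q\}\log^{O(1)}(nq)=O(nq^{\varepsilon/2})$. To see this, treat $n\le q^2$ and $n>q^2$ separately.

Now suppose $\omega>\tau$, so that $\omega>2$. Theorem 9 with $n=d=d_0$ gives the bound $\Omega(q^\omega)$, which contradicts statement 2. With $n=d=\lceil q^{\omega/(\omega-2)}\rceil$, it gives $\Omega(nq^{\omega+1-\varepsilon})$. Since $n$ is polynomial in $q$, this contradicts statement 3 for small $\varepsilon$. ∎

### A.4 Clique reduction proofs

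**Proof of Theorem 12.** Consider one graph, with parts $V_1,V_2,V_3$ of size $s$ and parts $V_4,V_5$ of size $h$. Let $A,B,C$ be the biadjacency matrices of $(V_1,V_2)$, $(V_2,V_3)$ and $(V_3,V_1)$.

For $i\in V_4$, $j\in V_5$ and $l\in[3]$, let $D_{l,i}(j)$ be the diagonal $0/1$ matrix that marks the vertices of $V_l$ forming a triangle with $i$ and $j$. Identify $V_5$ with $[h]$. Since $h\le s$, the matrix $\gamma D_{l,i}(j)$ is a filter on $[h]$, with the partition into singletons. The matrices $A/s$, $B/s$ and $C/s$ are moves. By Lemma 5,
$$Q(j)=\frac{\gamma^3}{hs^3}\sum_{i\in V_4}D_{1,i}(j)\,A\,D_{2,i}(j)\,B\,D_{3,i}(j)\,C$$
has a program of length $O(h)$ and width $3s$. Its entry $Q(j)_{aa}$ is $\gamma^3/(hs^3)$ times the number of 5-cliques through $j$ and $a$.

Apply Proposition 6 to the $\Lambda$ programs, with $R=h$ and $\eta\equiv1$. The size $\nu$ of the tree does not depend on $\beta$, so we may set $\beta=1-1/\nu$. Then $1/4\le\beta^\nu\le1/2$, and Lemma 3 gives $\kappa\,c(j,a)\ge1/(4\nu T)$.

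Every factor of the product in (3) lies in $[0,1]$. So $g=g_0$ if no graph has a 5-clique. Otherwise $g\ge g_0+\zeta$, where
$$\zeta=\frac{\lambda\gamma^3}{4\nu T\,hs^3}\ge(\nu s)^{-O(1)}.$$

Formula (5) can be evaluated to within $\zeta/8$ using $O(\nu T)=O(\Lambda hs^2)$ operations on numbers of $O(\log(\nu s))$ bits. We can therefore choose a rational $x$ of that length with $|Mx-g_0-\zeta/2|\le\zeta/4$. The number $g_0$ is the root index for edgeless graphs, so $0<g_0\le M-1$ by Lemma 3. Hence $x\in(0,1)$.

Add an isolated node with success probability $x$. Its index differs from $g$ by at least $\zeta/4$, and it is the smaller of the two exactly when a 5-clique exists. Lemma 2 identifies the optimal first action.

Finally, the tables have $O(\Lambda hs^2)$ entries. Each is obtained by a constant number of operations on rationals of $O(\log(\nu s))$ bits. ∎

**Proof of Corollary 13.** Given a graph on $N$ vertices, form the five-partite graph on five copies of its vertex set, joining copies of adjacent vertices in different parts. Let $q$ be a small fixed power of $N$, chosen so that $nq^4\le N$. Choose $s=\Theta(q)$, $h=\Theta(\min\{d,q\})$ with $h\le s$, and $\Lambda=\Theta(n/h)$, so that the instances of Theorem 12 fit within the bounds $n,d,q$.

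Cut the five parts into groups of sizes $s,s,s,h,h$, padding with isolated vertices. There are $O(N^5/(s^3h^2))$ ways to choose one group from each part, and every 5-clique lies in one such choice. Processing $\Lambda$ choices at a time takes $O(N^5/(nq^3h))$ calls to the assumed algorithm.

Each call, including the construction of its input, costs $O((nq^3h)^{1-\varepsilon})+\widetilde O(nq^2)$. The total time is $N^5/q^{\Omega(1)}=N^{5-\Omega(1)}$, which contradicts the hypothesis. ∎
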